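# The range of essential rates for approximation by spherical neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Cao and Xu showed that, for one analytic, strictly increasing, sigmoidal activation function, networks with $n$ neurons approximate the Sobolev class $W^2_{2r}$ on $\mathbf S^d$ with exact order $n^{-2r/(d-1)}$. We prove that their theorem is the endpoint of a continuum. For every $\alpha\in[d-1,d)$ there is an activation function of the same kind for which the deviation of $W^p_r$ in $L^q(\mathbf S^d)$ has exact order $n^{-r/\alpha}$, for all $r>0$ and $1\le q\le p\le\infty$. The weights are unrestricted. Intermediate rates that are not powers also occur. Consequently, the approximation exponents of analytic sigmoidal functions form exactly the interval $[r/d,\,r/(d-1)]$.

*Keywords:* Neural networks; Sphere; Activation function; Essential rate; Lower bound

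## 1. Introduction

Approximation by feed-forward networks with one hidden layer raises a question of density and a question of complexity. For density, the role of the activation function is understood: a continuous activation gives density if and only if it is not a polynomial (Leshno, Lin, Pinkus, & Schocken, 1993). This paper concerns its role in complexity.

For Sobolev classes of smoothness $r$ in $d$ variables, two rates are classical. Every smooth non-polynomial activation gives an error $O(n^{-r/d})$ with $n$ neurons (Mhaskar, 1996; Pinkus, 1999). For the logistic function this is sharp up to a logarithm (Maiorov & Meir, 2000). In the other direction, no activation does better than $n^{-r/(d-1)}$. This was proved by Maiorov (1999) in $L^2$, and in other norms by Gordon, Maiorov, Meyer, and Reisner (2002), Maiorov (2010), and Geuchen, Salanevich, Schavemaker, and Voigtlaender (2024). An analytic sigmoidal function of Maiorov and Pinkus (1999) attains this bound. When the upper and lower bounds for an activation have the same order, that order is called its essential rate.

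The same two rates appear on the unit sphere $\mathbf S^d\subset\mathbf R^{d+1}$, $d\ge2$. Mhaskar, Narcowich, and Ward (1999) obtained $O(n^{-r/d})$ for zonal function networks. Li, Mao, and Xu (2026) recently proved such bounds for standard analytic activations, with control of the coefficients. Chen, Ye, and Zhang (2026) found sharp rates for deeper networks with bounded parameters. Lin, Cao, and Xu (2011) studied the class $\Phi_{\phi,n}$ of spherical neural networks (SNNs)

$$\sum_{j=1}^n c_j\phi(\langle w_j,x\rangle+b_j),\qquad x\in\mathbf S^d,\quad w_j\in\mathbf R^{d+1},\quad b_j,c_j\in\mathbf R. \tag{1.1}$$

They proved that the Maiorov–Pinkus function has essential rate $n^{-2r/(d-1)}$ on $W^2_{2r}$. Equivalently, $n\sim s^{d-1}$ neurons are necessary and sufficient to match spherical polynomials of degree $s$.

To our knowledge, no activation has been shown to have an exponent strictly between these two, on the sphere or on a ball. We show that every intermediate exponent occurs. Call a function $K$ *admissible* if, for some $\theta\in(0,1/2]$ and all large $s$,

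$$K(s)\text{ and }s/K(s)\text{ are nondecreasing},\qquad s^\theta\le K(s)\le s^{1-\theta}. \tag{1.2}$$

For each admissible $K$ we construct an analytic, strictly increasing, sigmoidal $\phi$ such that

$$\operatorname{dist}(W_r^p,\Phi_{\phi,n},L^q)\sim s^{-r}\quad\text{when}\quad n\sim s^{d-1}K(s),$$

for all $r>0$ and $1\le q\le p\le\infty$. The theorem of Lin et al. (2011) corresponds to $K=1$ and $p=q=2$.

Following Maiorov and Pinkus, we store univariate polynomials in the graph of $\phi$. We then cover those of degree $s$ with noise that is removed by a finite difference of order about $K(s)$, in the manner of a secret-sharing scheme (Shamir, 1979). The main work is to show that no network can reach them more cheaply. Unbounded coefficients can magnify arbitrarily small perturbations of $\phi$, so one cannot simply replace $\phi$ by a polynomial and count sign patterns. We show instead that the error of this replacement is reproduced exactly by a small change of the noise. The exception is the contribution of the neurons that touch a stored polynomial in a suitably chosen place, and these carry few parameters.

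Section 2 collects the tools. Section 3 constructs the activation and proves the upper bound, and Section 4 proves the lower bound. Section 5 combines them and determines the set of exponents.

The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $d$ and $\theta$, and also on $r,p,q$ in estimates for Sobolev classes. We write $a\sim b$ if $ca\le b\le Ca$. Sigmoidal means having limits $0$ at $-\infty$ and $1$ at $+\infty$.

## 2. Notations and preliminaries

Let $\Delta$ be the Laplace–Beltrami operator and $L^p=L^p(\mathbf S^d)$. Put

$$W_r^p=\{f:\|(-\Delta)^{r/2}f\|_p\le1\},\qquad \operatorname{dist}(W,U,L^q)=\sup_{f\in W}\inf_{g\in U}\|f-g\|_q .$$

Let $\mathbf H_k^d$ be the space of spherical harmonics of degree $k$, of dimension $d_k^d$, and let $\Pi_s^d=\bigoplus_{k\le s}\mathbf H_k^d$. The reproducing kernel of $\mathbf H_k^d$ is $d_k^d\Omega_d^{-1}P_k^{d+1}(\langle x,y\rangle)$. Here $\Omega_d$ is the area of $\mathbf S^d$, and $P_k^{d+1}$ is the Legendre polynomial with $P_k^{d+1}(1)=1$.

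The following facts and the Funk–Hecke formula can be found in Dai and Xu (2013). For $1\le p\le\infty$ and $P\in\Pi_s^d$,

$$\operatorname{dist}(W_r^p,\Pi_s^d,L^p)\le C(s+1)^{-r},\quad \|(-\Delta)^{r/2}P\|_\infty\le Cs^r\|P\|_\infty,\quad \|P\|_\infty\le C(s+1)^d\|P\|_1. \tag{2.1}$$

There are also polynomials $V_s$ of degree at most $s$ such that the kernel $V_s(\langle x,y\rangle)$ reproduces $\Pi_{s/2}^d$, and

$$V_s(1)\sim s^d,\qquad |V_s(\cos\tau)|\le Cs^d(1+s\tau)^{-d-1}\quad(0\le\tau\le\pi). \tag{2.2}$$

We use one result of real algebraic geometry (Warren, 1968; in this form Basu, Pollack, & Roy, 2005).

**(W)** *The sets on which $m$ real polynomials of degree at most $D$ in $k$ variables have prescribed signs in $\{-,0,+\}$ have altogether at most $(CmD)^k$ connected components.*

The first lemma is a quantitative version of Lemma 2.1 of Lin et al. (2011).

**Lemma 2.1.** *For large $s$ there are at most $Cs^{d-1}$ points $\xi_j\in\mathbf S^d$ such that every $P\in\Pi_s^d$ can be written as*

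$$P(x)=\sum_jg_j(\langle\xi_j,x\rangle),\qquad \deg g_j\le s,\qquad \sum_j\|g_j\|_{C[-1,1]}\le e^{s^2}\|P\|_\infty .$$

**Proof.** Let $U$ be a cap with centre $x_0$ and radius $1/(2s)$. Identify $\partial U$ with the unit sphere $\mathbf S^{d-1}$, and let the $\xi_j$ form a $1/(2s)$-net of the latter.

Let $Y\in\mathbf H_k^d$ with $k\le s$. By Bernstein's inequality, $Y_0=P_k^{d+1}(\langle x_0,\cdot\rangle)$ takes values in $[1/2,1]$ on $U$. Moreover $\operatorname{div}(Y_0^2\nabla(Y/Y_0))=0$. The maximum principle and Bernstein's inequality on $\mathbf S^{d-1}$ therefore give

$$\max_U|Y|\le2\max_{\partial U}|Y|\le4\max_j|Y(\xi_j)|.$$

On each great circle through $x_0$, interpolate the trigonometric polynomial $Y$ at $2s+1$ equidistant points of the arc lying in $U$. This gives $\|Y\|_\infty\le s^{Cs}\max_j|Y(\xi_j)|$.

By duality, each $Y\in\mathbf H_k^d$ equals $d_k^d\Omega_d^{-1}\sum_j\beta_jP_k^{d+1}(\langle\xi_j,\cdot\rangle)$ with $\sum|\beta_j|\le s^{Cs}\|Y\|_1$. Apply this to the harmonic components of $P$. □

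We say that $y\in\mathbf R^N$ *fits* $\epsilon\in\{\pm1\}^N$ if $\epsilon_iy_i>0$ for at least $0.9N$ indices $i$.

**Lemma 2.2.** *For large $s$ there are $N\sim s^d$ points $x_i\in\mathbf S^d$ such that the map*

$$Tg=\Big(\int_{\mathbf S^d}g(x)V_s(\langle x_i,x\rangle)\,d\omega(x)\Big)_{i=1}^N$$

*has the following property. If some $\epsilon$ is fitted by no $Tg$ with $g\in\Phi_{\phi,n}$, then $\operatorname{dist}(W_r^\infty,\Phi_{\phi,n},L^1)\ge cs^{-r}$.*

**Proof.** Take a maximal $C_0/s$-separated set, where $C_0$ is a large constant. By (2.2), $\|Tg\|_{\ell^1}\le CN\|g\|_1$. Also, the matrix $(V_{s/2}(\langle x_i,x_j\rangle)/V_{s/2}(1))$ differs from the identity by at most $1/2$ in the $\ell^\infty$ operator norm.

Hence there is $f\in\Pi^d_{s/2}$ with $\|f\|_\infty\le C$ and $Tf=(f(x_i))_i=\epsilon$. For $g\in\Phi_{\phi,n}$ we obtain

$$N/10\le\|Tf-Tg\|_{\ell^1}\le CN\|f-g\|_1 .$$

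Finally, $cs^{-r}f\in W_r^\infty$ by (2.1), and $\Phi_{\phi,n}$ is closed under scalar multiplication. □

A *$(k,\ell,D)$-family* is a set $\{\mathbf A(z)\beta:z\in\mathbf R^k,\ \beta\in\mathbf R^\ell\}$, where $\mathbf A$ is an $N\times\ell$ matrix of polynomials of degree at most $D$. We call the entries of $\beta$ linear parameters. The next lemma is a variant of the counting lemma of Maiorov (1999).

**Lemma 2.3.** *If $1\le\ell\le N$, the members of a $(k,\ell,D)$-family fit at most $2^{N/2}(2eN/\ell)^\ell(CN^2D)^k$ sign vectors.*

**Proof.** Let $I$ be the set of positive coordinates of a member $\mathbf A(z)\beta$. The polyhedron

$$\{\beta':(\mathbf A(z)\beta')_i\ge1\text{ for }i\in I,\quad(\mathbf A(z)\beta')_i\le0\text{ for }i\notin I\}$$

is nonempty. A minimal face has the form $\{\mathbf A_J(z)\beta'=\mathbf e\}$, where $J$ is a set of at most $\ell$ independent rows and $\mathbf e\in\{0,1\}^J$. Thus $I$ is also the set of positive coordinates of $\mathbf A\mathbf A_J^{\top}\operatorname{adj}(\mathbf A_J\mathbf A_J^{\top})\mathbf e$ at $z$.

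The entries of this vector are polynomials of degree at most $2\ell D$. There are at most $(2eN/\ell)^\ell$ pairs $(J,\mathbf e)$, and by (W) each gives at most $(CN^2D)^k$ sets $I$. Each $I$ accounts for at most $\sum_{i\le N/10}\binom Ni\le2^{N/2}$ sign vectors. □

## 3. Upper bound of approximation

Fix an admissible $K$. In this section we construct a family of activations and prove the upper bound for all its members.

The function

$$u=u(t)=\frac{t}{1+\sqrt{1+t^2}},\qquad t=\frac{2u}{1-u^2},$$

maps $\mathbf C\setminus\{iy:y\in\mathbf R,\ |y|\ge1\}$ conformally onto the unit disc, and maps $\mathbf R$ onto $(-1,1)$. We measure smoothness on $\mathbf R$ by

$$\|F\|_{(k)}=\max_{j\le k}\ \sup_{-1<u<1}|d^jF/du^j|.$$

For real $t$, the disc of radius $c(1+|t|)^{-2}$ about $u(t)$ is mapped into the disc of radius $1$ about $t$. Cauchy's estimate for the Taylor polynomial of $F$ at $t$ then gives

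$$|d^kF/du^k|\le(Ck)^k(1+|t|)^{2k}\max_{j\le k}|F^{(j)}(t)|,\qquad k\ge1. \tag{3.1}$$

In particular, if $H\ge1$ and $F$ is holomorphic with $|F(t)|\le e^{-|t|/H}$ in the strip $|\operatorname{Im}t|\le1/H$, then

$$\|F\|_{(k)}\le(CH^3k^4)^k. \tag{3.2}$$

Put $A_0=5d+6$, $A_1=\lceil2A_0/\theta\rceil$, $A_2=\lceil4A_1/\theta\rceil$ and $A=5A_2$. A *block* is a power of two $\sigma\ge\sigma_0$, where $\sigma_0$ is large enough for the estimates below. To each block attach the numbers

$$K_\sigma=\lceil K(\sigma)\rceil,\quad \gamma_\sigma=e^{-\sigma^A},\quad h_\sigma=e^{-4\sigma^3},\quad Z_\sigma=\sigma^{2AA_2},\quad m_\sigma=Z_\sigma^2,\quad t_\sigma=m_\sigma^2 .$$

We write $\gamma,h,Z,m$ when $\sigma$ is fixed. With $\lambda_i=(-1)^i\binom{K_\sigma}i$, define

$$\mathcal D_\sigma F(t)=\sum_{i=0}^{K_\sigma}\lambda_iF(t+4i),\qquad \mathcal S_{\sigma,i}F(t)=F(t)-\lambda_i^{-1}F(t-4i)\quad(1\le i\le K_\sigma).$$

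Our cutoff functions are $\chi(v)=\exp(-v^{2m})$ and $\chi_\sigma(t)=\chi(t-t_\sigma)$. Considering the argument of $v^{2m}$ gives

$$|\chi(v)|\le C\exp(-|v|^{2m}/2)\qquad\text{if }|\operatorname{Im}v|\le(1+|v|)/(16m). \tag{3.3}$$

Next we define the stored polynomials. Let $G$ be a multiple of $(d/dv)^Z(1-v^2)^m$ with $\max_{[-1,1]}|G|=G(v_0)=1$ for some $v_0\in[-1,1]$. The multiplier has modulus at most $1$, because this derivative is a nonzero integer at $0$. Cauchy's estimate on discs of radius $1/100$ yields

$$|G^{(k)}(v)|\le e^{-cm}\qquad(v\in\mathbf R,\ 1/5\le|v|\le1,\ k\le Z). \tag{3.4}$$

In particular, $|v_0|<1/5$.

Let $\mathcal P_\sigma$ be an $e^{-2\sigma^2}$-net, with at most $e^{3\sigma^3}$ elements, of the unit ball of the polynomials of degree at most $\sigma$ in $C[-1,1]$. If $g$ is its $j$th element, put $\tau_g=t_\sigma+10hj$ and

$$E_g(v)=h^\sigma g\big((v-v_0)/h\big)\,G(v).$$

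With $v=(t-\tau_g)/h$, define

$$\psi_g(t)=E_g(v)\mathbf 1_{[-1,1]}(v),\qquad \Psi_\sigma=\sum_{g\in\mathcal P_\sigma}\psi_g,\qquad \Psi_\sigma^*(t)=\sum_{g\in\mathcal P_\sigma}E_g(v)\chi(2v).$$

The functions $\psi_g$ belong to $C^Z(\mathbf R)$ and have disjoint supports within $1/4$ of $t_\sigma$. Integration by parts shows that they are orthogonal to all polynomials of degree less than $Z-\sigma$. The function $\Psi_\sigma^*$ is entire.

The Bernstein–Walsh inequality bounds the first factor of $E_g$ by $(C(1+|v|))^\sigma$, and bounds $G$ by $|v+\sqrt{v^2-1}|^{2m}$. Treating $|v|\le3/4$ and $|v|>3/4$ separately, we obtain from (3.3)

$$|E_g(v)\chi(2v)|\le C^\sigma\exp(-|2v|^{2m}/4)\qquad\text{if }|\operatorname{Im}v|\le(1+|v|)/(32m). \tag{3.5}$$

**Lemma 3.1.** *For every block $\sigma$ and all $k\ge1$, $l\ge0$ and $1\le i\le K_\sigma$:*

(a) *$\|\chi_\sigma\mathcal D_\sigma u^l\|_{(k)}\le e^{-K_\sigma}(\sigma k)^{Ck}$ and $\|\mathcal S_{\sigma,i}(\chi_\sigma u^l)\|_{(k)}\le(\sigma k)^{Ck}$.*

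(b) *$\|\Psi_\sigma^*\|_{(k)}\le(e^{\sigma^4}k^4)^k$. If $k\le Z$, the same bound holds for $\Psi_\sigma/\chi_\sigma$.*

(c) *$\|\Psi_\sigma^*-\Psi_\sigma\|_{(k)}\le e^{-Z}$ if $k\le\sqrt Z$.*

**Proof.** (a) Since $|u|<1$, Cauchy's estimate gives $|\mathcal D_\sigma u^l(t)|\le(8K_\sigma/t_\sigma)^{K_\sigma}\le e^{-K_\sigma}$ for $|t-t_\sigma|\le t_\sigma/4$. Elsewhere in the strip $|\operatorname{Im}t|<1$ we have $|\mathcal D_\sigma u^l|\le2^{K_\sigma}$. Both claims follow from (3.3) and (3.2) with $H=t_\sigma$.

(b) For $\Psi_\sigma^*$, use (3.5) and (3.2) with $H=32m/h$. Markov's inequality gives $|\psi_g^{(j)}|\le C^\sigma(9m^2/h)^j$ for $j\le Z$. Cauchy's estimate gives $|(1/\chi_\sigma)^{(j)}|\le e\,2^jj!$ on the support of $\Psi_\sigma$. The second claim follows from Leibniz's rule and (3.1).

(c) Consider the $v$-derivatives of order at most $Z$ of $E_g(v)(\chi(2v)-\mathbf 1_{[-1,1]}(v))$. For $|v|\le1/5$, the derivatives of $\chi(2v)-1$ are at most $e^{-cm}$ by Cauchy's estimate. For $1/5\le|v|\le1$, we have (3.4). In both ranges the derivatives of the other factors are at most $m^{CZ}=e^{o(m)}$. For $|v|\ge1$, use (3.5) and Cauchy's estimate.

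All these derivatives are therefore at most $e^{-cm-|v|}$. By (3.1), the norm in (c) is at most $e^{-cm}(e^{\sigma^4}k^4)^k\le e^{-Z}$. □

The noise is built from the functions

$$e_l=4^{-l}\Big(u^l-\sum_\sigma\chi_\sigma\mathcal D_\sigma u^l\Big),\qquad e_{\sigma,l}=4^{-l}\gamma_\sigma^3\,\chi_\sigma\mathcal D_\sigma u^l,\qquad e_{\sigma,i,l}=4^{-l}\gamma_\sigma\,\mathcal S_{\sigma,i}(\chi_\sigma u^l),$$

where $l\ge0$ and $1\le i\le K_\sigma$. Let $\nu$ run through all three kinds of index. For $X=(X_\nu)$ with $|X_\nu|\le1$, set

$$F_X=4e_1+\sum_\nu X_\nu e_\nu+\sum_\sigma\gamma_\sigma^2\Psi_\sigma^*. \tag{3.6}$$

**Theorem 3.1.** *For every $X$, the function $F=F_X$ is real analytic, bounded and strictly increasing. For every block $\sigma$, every $r>0$ and every $1\le p\le\infty$,*

$$\operatorname{dist}(W_r^p,\Phi_{F,n},L^p)\le C\sigma^{-r}\qquad\text{if }n\ge C\sigma^{d-1}K(\sigma).$$

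**Proof.** Write $F=U+\sum_\sigma F_\sigma$, where $U=u+\sum_lX_l4^{-l}u^l$ and

$$F_\sigma=-\chi_\sigma\mathcal D_\sigma U+\sum_lX_{\sigma,l}e_{\sigma,l}+\sum_{i,l}X_{\sigma,i,l}e_{\sigma,i,l}+\gamma_\sigma^2\Psi_\sigma^*.$$

These functions are holomorphic for $|\operatorname{Im}t|<1$. By (3.3) and (3.5),

$$|F_\sigma(t)|\le e^{-|t-t_\sigma|}\qquad(|\operatorname{Im}t|\le1/2,\ |t-t_\sigma|\ge t_\sigma/2). \tag{3.7}$$

So the series converges locally uniformly in a strip, and $F$ is analytic. Further, $dU/du\ge5/9$, while $\sum_\sigma\|F_\sigma\|_{(1)}<1/2$ by Lemma 3.1. Hence $F$ is bounded and strictly increasing.

Now let $t$ be real with $|t-t_\sigma|\le1/2$. The numbers $1-\chi_\sigma(t)$ and $\chi_\sigma(t+4j)$, for integers $j\ne0$, are at most $4^{-m}$. Therefore

$$\mathcal D_\sigma(U-\chi_\sigma\mathcal D_\sigma U)(t)=O(4^{K_\sigma-m}),\qquad \mathcal D_\sigma\mathcal S_{\sigma,i}(\chi_\sigma u^l)(t)=O(4^{K_\sigma-m}).$$

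In the second expression, the two terms containing $\chi_\sigma(t)$ cancel. We also have $|\mathcal D_\sigma e_{\sigma,l}|\le4^{K_\sigma-l}\gamma^3$. Using Lemma 3.1(c) for $\Psi^*_\sigma$ and (3.7) for the other blocks, we conclude that

$$|\mathcal D_\sigma F(t)-\gamma^2\Psi_\sigma(t)|\le\gamma^{5/2}.$$

Take $t=\tau_g+hv_0+h^2y$ with $|y|\le1$. Then $\Psi_\sigma(t)=h^\sigma g(y)G(v_0+hy)$, and $|G(v_0+hy)-1|\le4m^2h$ by Markov's inequality. Thus

$$\big|\gamma^{-2}h^{-\sigma}\mathcal D_\sigma F(\tau_g+hv_0+h^2y)-g(y)\big|\le e^{-2\sigma^2}.$$

Hence $K_\sigma+1$ neurons approximate any univariate polynomial of degree at most $\sigma$ with relative uniform error $2e^{-2\sigma^2}$. By Lemma 2.1, $C\sigma^{d-1}K(\sigma)$ neurons approximate any $P\in\Pi_\sigma^d$ within $2e^{-\sigma^2}\|P\|_\infty$.

Let $f\in W_r^p$. Subtracting a constant costs one neuron, so by (2.1) we may assume $\|f\|_p\le C$. Again by (2.1), there is $P\in\Pi^d_\sigma$ with $\|f-P\|_p\le C\sigma^{-r}$ and $\|P\|_\infty\le C\sigma^d$. The estimate follows. □

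## 4. Lower bound of approximation

Throughout this section $s$ is large, $n\le s^d$, and $L=s^{A_0}$. Write a network with continuous activation $F$ as

$$g(x)=\sum_{j=1}^nc_jF(a_j\langle\xi_j,x\rangle+b_j),\qquad \xi_j\in\mathbf S^d.$$

The condition that $Tg$ fits a given sign vector is open in the parameters. We may therefore assume $a_j>0$ and $a_j\ne|b_j|$. We call $[b_j-a_j,b_j+a_j]$ the $j$th *window*, and define the moments

$$\mu_{jk}(F)=\int_{-1}^1F(a_jv+b_j)\,v^k(1-v^2)^{(d-2)/2}\,dv,\qquad0\le k\le s.$$

By the Funk–Hecke formula there are fixed polynomials $\pi_{ik}$ of degree at most $s$ such that

$$(Tg)_i=\sum_{j=1}^n\sum_{k=0}^sc_j\,\pi_{ik}(\xi_j)\,\mu_{jk}(F). \tag{4.1}$$

A *window functional* is a real combination $\rho=\sum_{j,k}\kappa_{jk}\mu_{jk}$. We identify it with its density $\sum_j\rho_j$. Here $\rho_j$ vanishes off the $j$th window, and on that window

$$\rho_j(t)=Q_j(t)\,(a_j^2-(t-b_j)^2)^{(d-2)/2},\qquad\deg Q_j\le s .$$

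Put $\|\rho\|=\max_{0\le l\le L}|\rho(u^l)|$.

We need estimates for $\rho$ that are uniform in the windows, including windows that nearly coincide. They come from the Frobenius factorization. Its use for counting zeros is classical; see Voorhoeve and van der Poorten (1975) and Koiran, Portier, and Tavenas (2015).

**Lemma 4.1.** *Let $f_1,\dots,f_\ell$ be linearly independent holomorphic germs whose squares are polynomials of degree at most $D$, where $D\ge1$. There is a set $\Sigma\subset\mathbf C$ of at most $5\ell^3D$ points, depending only on these squares and containing their zeros, such that the following hold for every $y\ne0$ in the span of the $f_i$.*

(i) *On a real interval that avoids $\Sigma$, and on which $y$ and the $f_i$ are real, $y$ has fewer than $\ell$ zeros.*

(ii) *Let $0<\delta\le1$. Suppose a path of length at most $40$ starts at $z_0$ and stays at distance at least $\delta$ from $\Sigma$. Then the continuation of $y$ along it is bounded by $\exp(C\ell^2D/\delta)\max_{|z-z_0|\le\delta/2}|y(z)|$.*

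**Proof.** Let $W_k$ be the Wronskian of $f_1,\dots,f_k$, with $W_0=1$. Each $f_i^{(j)}$ is $f_i^{1-2j}$ times a polynomial of degree at most $jD$. So $W_k^2$ is a nonzero rational function with at most $4k^2D$ zeros and poles, counted with multiplicity. Let $\Sigma$ consist of these points and the zeros of the $f_i^2$.

Put $\omega_k=W_k/W_{k-1}$, $y_0=y$, and $y_k=W(f_1,\dots,f_k,y)/W_k$. Then $y_\ell=0$ and

$$y_k=\omega_k(y_{k-1}/\omega_k)'=y_{k-1}'-(\omega_k'/\omega_k)y_{k-1}. \tag{4.2}$$

Indeed, both sides are monic differential operators of order $k$ in $y$ that annihilate $f_1,\dots,f_k$.

The last $y_k$ that is not identically zero is a multiple of $\omega_{k+1}$, so it has no zeros outside $\Sigma$. Rolle's theorem now gives (i).

For (ii), note that $|\omega_k'/\omega_k|\le4\ell^2D/\operatorname{dist}(z,\Sigma)$. Cauchy's estimate on nested discs gives

$$|y_k(z_0)|\le(10\ell^2D/\delta)^\ell\max_{|z-z_0|\le\delta/2}|y(z)|.$$

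Apply Gronwall's inequality to the first-order system (4.2) along the path. □

**Lemma 4.2.** *Let $\rho$ be a window functional with at most $2n$ windows, and let $\varpi$ be a positive, bounded, continuous function. Then*

$$|\rho(\varpi F)|\le8\,\|F\|_{(L)}\max_{l\le L}|\rho(\varpi u^l)|\qquad(F\in C^L(\mathbf R)).$$

**Proof.** Between consecutive endpoints of windows, apply Lemma 4.1(i) with $\ell\le2n(s+1)$ and $D=2s+2d$. It follows that $\rho$ changes sign at most $Cn\ell^4D\le Cs^{5d+5}\le L$ times.

So there are $u_1,\dots,u_k\in(-1,1)$, with $k\le L$, such that $\rho\,p_k$ has constant sign, where $p_j=\prod_{i\le j}(u-u_i)$. Newton's formula in the variable $u$ reads

$$F=\sum_{j<k}F[u_1,\dots,u_{j+1}]\,p_j+F[u_1,\dots,u_k,u]\,p_k.$$

A divided difference of order $j$ is at most $\|F\|_{(L)}/j!$. The absolute values of the coefficients of $p_j$ sum to at most $2^j$. Finally, $\int|\rho\,\varpi p_k|=|\rho(\varpi p_k)|$. The claim follows because $\sum_j2^j/j!<8$. □

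The next lemma shows that the windows which pass over a stored polynomial gain almost nothing from it, even when they nearly cancel against other windows.

**Lemma 4.3.** *Fix $n$ windows, a block $\sigma$ with $Z>\sigma+s+d$, an element $g\in\mathcal P_\sigma$, and $1\le i\le K_\sigma$. Put $\tau=\tau_g+4i$. There is an interval $I=[\tau-R,\tau+R]$ with $2h\le R\le3h$, whose ends are not endpoints of windows, such that every functional $\rho$ with these windows satisfies*

$$\Big|\sum_{j\in\mathcal J}\rho_j\big(\psi_g(\cdot-4i)\big)\Big|\le2^{-Z}\exp(s^{5d+8})\,(e^{\sigma^4}L^4)^L\,\|\rho\|.$$

*Here $\mathcal J$ is the set of $j$ whose windows contain $I$.*

**Proof.** Put $\rho_{\mathcal J}=\sum_{j\in\mathcal J}\rho_j$. If $d$ is even, then $\rho_{\mathcal J}$ is a polynomial of degree less than $Z-\sigma$ on $I$, and the left side is zero.

Let $d$ be odd. The Cauchy transform of $\rho$ has the form

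$$\mathcal C(z)=\int\frac{\rho(t)}{z-t}\,dt=P(z)+\sum_jH_j(z),\qquad H_j(z)=\pm\pi Q_j(z)\big((z-b_j)^2-a_j^2\big)^{(d-2)/2}.$$

Here $P$ is a polynomial of degree at most $s+d$. The function $H_j$ is holomorphic off the $j$th window, with boundary values $-\mathrm i\pi\rho_j$ from above and $\mathrm i\pi\rho_j$ from below.

Thus $\mathcal C$ lies in the span of the germs $z^k$ with $k\le s+d$ and $z^k((z-b_j)^2-a_j^2)^{(d-2)/2}$ with $k\le s$. Select a basis from these germs and apply Lemma 4.1 in the variable $(z-\tau)/h$, with $\ell\le Cs^{d+1}$ and $D\le Cs$. Include all endpoints of windows in $\Sigma$.

Since $|\Sigma|\le Cs^{3d+4}$, some circle $\Gamma=\{|z-\tau|=R\}$ with $2h\le R\le3h$ has rescaled distance at least $cs^{-3d-4}$ from $\Sigma$. This circle does not depend on the coefficients of $\rho$.

Suppose $|z-\tau|\le4h$ and $|\operatorname{Im}z|\ge h$. In the identity

$$\frac1{z-t}=\frac{1-u^2}{z(1-u^2)-2u},$$

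the denominator has modulus at least $ch/|z|$ for $u\in[-1,1]$. To see this, consider $|t|\le2|z|$ and $|t|>2|z|$ separately. A bound of the same order holds within distance $ch/|z|^2$ of $[-1,1]$. Cauchy's estimate and Lemma 4.2 give

$$|\mathcal C(z)|\le(CLt_\sigma^2/h)^{L+1}\|\rho\|. \tag{4.3}$$

Continue $\mathcal C$ twice around $\Gamma$, starting from its top point. Let $\mathcal C_+$ be the mean of the two values obtained at each point. Define $\mathcal C_-$ in the same way from the bottom point. There are three cases.

- If a window has exactly one endpoint in $I$, then $H_j$ changes sign after one turn. It disappears from both means.
- If a window lies inside $I$ or is disjoint from $I$, then $H_j$ contributes equally to $\mathcal C_+$ and $\mathcal C_-$. So does $P$.
- If a window contains $I$, then $H_j$ contributes to $\mathcal C_\pm$ the holomorphic extension of $\mp\mathrm i\pi\rho_j$ to the disc.

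Hence $\mathcal C_--\mathcal C_+=2\pi\mathrm i\rho_{\mathcal J}$ on $\Gamma$. By Lemma 4.1(ii), $|\rho_{\mathcal J}|$ is bounded on $\Gamma$ by $\exp(s^{5d+8})$ times the right side of (4.3).

On $[\tau-h,\tau+h]$, the function $\rho_{\mathcal J}$ differs from its Taylor polynomial of degree $Z-\sigma-1$ by at most $2^{\sigma+1-Z}$ times this bound. That polynomial is orthogonal to $\psi_g(\cdot-4i)$, and $\int|\psi_g|\le C^\sigma$. The lemma follows. □

**Lemma 4.4.** *Let $0\le k\le s$.*

(i) *The moments $\mu_{jk}(u^l)$, $l\le D$, are fixed polynomials of degree at most $C(D+s)$ in ten real quantities attached to the $j$th window.*

(ii) *For a fixed block $\sigma$, we have $\mu_{jk}(\psi_g(\cdot-4i))=\sum_{l=0}^\sigma\beta_l\,\pi^\sigma_{kl}(z)$. Here $\beta\in\mathbf R^{\sigma+1}$ and $z\in\mathbf R^8$ do not depend on $k$, and the $\pi^\sigma_{kl}$ are fixed polynomials of degree at most $C(m_\sigma+s)$.*

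**Proof.** Drop the index $j$.

(i) Put $Q(u)=a^2(1-u^2)^2-(2u-b(1-u^2))^2$ and

$$I_i=\int u^iQ(u)^{(d-2)/2}(1-u^2)^{-s-d}\,du,$$

where the integral is over the image of the window. After the substitution $av+b=2u/(1-u^2)$, the moment $\mu_k(u^l)$ becomes a combination of $I_0,\dots,I_{D+2s+2}$. Its coefficients are polynomials of degree $O(s)$ in $b$ and $1/a$.

The derivative of $u^iQ^{d/2}(1-u^2)^{1-s-d}$ has integral zero. This expresses $(a^2-b^2)(2s-2-i)I_{i+5}$ through earlier integrals, with coefficients of degree at most two in $a,b$. So each $I_i$ is a polynomial of degree $O(i+1)$ in $a$, $b$, $(a^2-b^2)^{-1}$, $I_0,\dots,I_4$ and $I_{2s+3}$.

(ii) Expand the first factor of $E_g$ in monomials, with coefficients $\beta_l$. The resulting integrals have the form

$$\int_{\cos\omega_1}^{\cos\omega_2}(a'v+b')^l\,G(a'v+b')\,v^k(1-v^2)^{(d-2)/2}\,dv,\qquad\omega_1,\omega_2\in[0,\pi].$$

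They are polynomials in $a'$, $b'$, $\omega_1$, $\omega_2$, and the sines and cosines of $\omega_1,\omega_2$. □

We can now prove the lower bound.

**Theorem 4.1.** *Let the $X_\nu$ be independent and uniformly distributed on $[-1,1]$, and let $F=F_X$. There is $c_0>0$ such that, almost surely, for all sufficiently large powers of two $s$ and all $r>0$,*

$$\operatorname{dist}(W_r^\infty,\Phi_{F,n},L^1)\ge cs^{-r}\qquad\text{if }n\le c_0s^{d-1}K(s).$$

**Proof.** Take $n=\lfloor c_0s^{d-1}K(s)\rfloor$ and put

$$B=s/K(s),\qquad M=s^{A_1},\qquad\eta=e^{-M^4}.$$

Then $s^\theta\le B\le s$, $nB\le c_0s^d$, and $L^2\le M^\theta$. Call a block *coarse* if $\sigma\le B^{1/4}$, *middle* if $B^{1/4}<\sigma\le M$, and *remote* if $\sigma>M$. A block that is not coarse satisfies $\sigma^{A_2}\ge M$, and hence

$$\sigma^A\ge M^5,\qquad Z_\sigma\ge M^{2A}. \tag{4.4}$$

Call an index $\nu$ *active* if it has $l\le L$ and its block, if it has one, is at most $M$. The number $\Lambda$ of active indices is at most $M^2$. Fix all the other $X_\nu$. From now on, sums over $\nu$ run over active indices, and $X$ denotes the vector of active variables. For a window functional $\rho$, put

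$$\mathcal N(\rho)=\sum_\nu|\rho(e_\nu)|.$$

*Step 1. The noise controls every window functional.* For $l\le L$,

$$u^l=4^le_l+4^l\sum_{\sigma\le M}\gamma_\sigma^{-3}e_{\sigma,l}+\sum_{\sigma>M}\chi_\sigma\mathcal D_\sigma u^l.$$

A remote block has $K_\sigma\ge\sigma^\theta$ and $L\le\sigma^{\theta/2}$. By Lemma 3.1(a), the last sum therefore has $\|\cdot\|_{(L)}$-norm at most $1/16$. Lemma 4.2 gives $\|\rho\|\le4^Le^{3M^A}\mathcal N(\rho)+\|\rho\|/2$. Consequently, for every $H\in C^L(\mathbf R)$,

$$8\|\rho\|\le e^{4M^A}\mathcal N(\rho),\qquad|\rho(H)|\le e^{4M^A}\|H\|_{(L)}\,\mathcal N(\rho). \tag{4.5}$$

*Step 2. Replacement by polynomials.* Write

$$F=F_0+\sum_\nu X_\nu e_\nu+\sum_{\sigma\text{ not coarse}}\gamma_\sigma^2\Psi_\sigma^*,$$

where $F_0$ does not depend on the active variables. We have $\sum_\sigma e^{-\sigma^\theta}\sigma^{Ck}\le(C'k)^{C'k}$. Together with Lemma 3.1, this shows that $F_0$ and every $e_\nu$ satisfy

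$$\|\cdot\|_{(k)}\le(e^Bk)^{C_1k}\qquad\text{for all }k\ge1,$$

with a constant $C_1$ independent of $s$.

Take $k=M^A$ and $D=\lceil e^{(C_1+2)B}\rceil$. Jackson's theorem bounds the uniform error of best approximation of degree $D'\ge2k$ on $[-1,1]$ by $(\pi/D')^k\|\cdot\|_{(k)}$. For $D'=2^jD$, this is at most $2^{-jk}e^{-Bk}$. Apply Markov's inequality to the differences of successive approximants and sum over $j\ge0$.

We obtain polynomials $\tilde F_0$ and $\tilde e_\nu$ in $u$, of degree at most $D$, that are within $e^{-7M^A}$ of $F_0$ and $e_\nu$ in $\|\cdot\|_{(L)}$. They depend neither on $X$ nor on the network. For $Y\in\mathbf R^\Lambda$, put $\tilde F_Y=\tilde F_0+\sum_\nu Y_\nu\tilde e_\nu$.

Use Lemma 3.1(c) and (4.4) for the middle blocks. Use Lemma 3.1(b) for the remote blocks, which satisfy $\sigma\ge2M$. This gives

$$F=\tilde F_X+\sum_{\sigma\text{ middle}}\gamma_\sigma^2\Psi_\sigma+F_1,\qquad\|F_1\|_{(L)}\le e^{-6M^A}. \tag{4.6}$$

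By (4.5), applied to $F_1$ and to $e_\nu-\tilde e_\nu$,

$$|\rho(F_1)|\le e^{-2M^A}\mathcal N(\rho),\qquad\mathcal N(\rho)\le2\sum_\nu|\rho(\tilde e_\nu)|. \tag{4.7}$$

*Step 3. Moving the stored polynomials away from most neurons.* Fix the windows of a network. For a middle block $\sigma$, let $n_\sigma$ count the endpoints, with multiplicity, that lie in the intervals

$$[t_\sigma+4i-1,\,t_\sigma+4i+1],\qquad1\le i\le K_\sigma.$$

These intervals are disjoint for distinct pairs $(\sigma,i)$, so $\sum_\sigma n_\sigma\le2n$. Choose $i=i_\sigma$ whose interval contains at most $n_\sigma/K_\sigma$ endpoints, and split

$$\Psi_\sigma=\mathcal S_{\sigma,i}\Psi_\sigma+\lambda_i^{-1}\sum_{g\in\mathcal P_\sigma}\psi_g(\cdot-4i). \tag{4.8}$$

The composition $\rho\circ\mathcal S_{\sigma,i}$ is a window functional with $2n$ windows. Apply Lemma 4.2 to it, with $\varpi=\chi_\sigma$ and the function $\Psi_\sigma/\chi_\sigma$. By Lemma 3.1(b) and (4.4),

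$$|\rho(\gamma_\sigma^2\mathcal S_{\sigma,i}\Psi_\sigma)|\le8\cdot4^L\gamma_\sigma(e^{\sigma^4}L^4)^L\mathcal N(\rho)\le e^{-M^5/2}\mathcal N(\rho). \tag{4.9}$$

For each $g\in\mathcal P_\sigma$, take the interval $I$ of Lemma 4.3. Call $(j,\sigma,g)$ a *contact* if the $j$th window has an endpoint in $I$. The intervals $I$ are disjoint, so the block $\sigma$ has at most $n_\sigma/K_\sigma$ contacts. Put

$$\zeta_{jk}=\sum_{(\sigma,g):\ (j,\sigma,g)\text{ a contact}}\gamma_\sigma^2\lambda_{i_\sigma}^{-1}\mu_{jk}\big(\psi_g(\cdot-4i_\sigma)\big).$$

A window that makes no contact with $I$ either misses $I$ or contains it. By Lemma 4.3 and (4.4), such windows contribute at most $e^{-M^{2A}/2}\|\rho\|$ through the last sums in (4.8), in total over all middle $\sigma$ and all $g$.

Combine this with (4.5)–(4.9). For every real array $(\kappa_{jk})$ we obtain

$$\Big|\sum_{j,k}\kappa_{jk}\big(\mu_{jk}(F)-\mu_{jk}(\tilde F_X)-\zeta_{jk}\big)\Big|\le\eta\sum_\nu\Big|\sum_{j,k}\kappa_{jk}\mu_{jk}(\tilde e_\nu)\Big|.$$

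The right side is the support function of the compact convex set of arrays $(\sum_\nu\delta_\nu\mu_{jk}(\tilde e_\nu))_{j,k}$ with $|\delta_\nu|\le\eta$. By the separation theorem, there is $Y$ with $\|Y-X\|_\infty\le\eta$ such that

$$\mu_{jk}(F)=\mu_{jk}(\tilde F_Y)+\zeta_{jk}\qquad\text{for all }j,k. \tag{4.10}$$

This identity is exact, so it may be inserted in (4.1) however large the $c_j$ are.

*Step 4. Counting.* Assign each contact to an endpoint that causes it. The *type* of the network records, for each of the $2n$ endpoints, the block of its contact, if there is one. There are at most $M^{2n}$ types.

If a contact has $\sigma\ge s$, regard its contributions to $\zeta_{j0},\dots,\zeta_{js}$ as $s+1$ free linear parameters. If it has $\sigma<s$, use Lemma 4.4(ii), which requires $\sigma+1$ linear parameters. By (1.2), $\min(\sigma,s)/K_\sigma\le B$. The number of linear parameters introduced is therefore at most

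$$\sum_\sigma\frac{n_\sigma}{K_\sigma}\big(\min(\sigma,s)+1\big)\le4nB. \tag{4.11}$$

We keep only the types for which this number is at most $4nB$.

For $\mu_{jk}(\tilde F_Y)$ use Lemma 4.4(i). Let the $c_j$, the $\xi_j$ and all auxiliary quantities vary freely. By (4.1) and (4.10), the image of the network under $T$ belongs to a $(Cn,\ell,CD)$-family with $\ell=\lceil4nB\rceil+1$. This family depends only on $Y$ and on the type, and its matrix is affine in $Y$.

For a fixed $Y$, Lemma 2.3 bounds the number of sign vectors fitted by these families by

$$M^{2n}\,2^{N/2}(2eN/\ell)^\ell(CN^2D)^{Cn}\le2^{N/2}(2eN/\ell)^\ell e^{CnB}.$$

Since $nB\le Cc_0N$, this is at most $2^{3N/4}$ if $c_0$ is small enough.

Let $\mathcal A_\epsilon\subset\mathbf R^\Lambda$ be the semialgebraic set of those $Y$ for which $\epsilon$ is fitted by a member of one of these families. Averaging over $\epsilon$, we find a sign vector with

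$$\Pr(X\in\mathcal A_\epsilon)\le2^{-N/4}.$$

*Step 5. The shift from $X$ to $Y$.* By Step 3, if the image of some network fits this $\epsilon$, then $X\in\mathcal A_\epsilon+[-\eta,\eta]^\Lambda$. Put

$$\mathcal A^{(i)}=\mathcal A_\epsilon+[-\eta,\eta]^i\times\{0\}^{\Lambda-i}.$$

The intersection of $\mathcal A^{(i)}$ with a line is a union of projections of at most $M^{2n}$ sets, one for each type. Each of these sets is described by the signs of at most $N+2\Lambda$ polynomials of degree at most $CD$ in at most $2M^2$ variables. By (W), the intersection consists of at most

$$M^{2n}(CM^2D)^{2M^2}\le e^{M^3}$$

intervals.

Passing from $\mathcal A^{(i)}$ to $\mathcal A^{(i+1)}$ lengthens each interval in the $(i+1)$st coordinate direction by $2\eta$. Fubini's theorem gives

$$\Pr(X\in\mathcal A^{(\Lambda)})\le2^{-N/4}+\Lambda e^{M^3}\eta\le1/s.$$

Let $\mathcal E_s$ be the event that every sign vector is fitted by an element of $T\Phi_{F,n}$. It is open in the product topology, because (3.6) converges uniformly. For each value of the inactive variables, we have shown that its conditional probability is at most $1/s$. Hence $\Pr(\mathcal E_s)\le1/s$.

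These bounds are summable over powers of two. By the Borel–Cantelli lemma, almost surely only finitely many $\mathcal E_s$ occur. Lemma 2.2 completes the proof. □

## 5. Conclusions and remarks

The bounds of Sections 3 and 4 together give the main theorem.

**Theorem 5.1.** *Let $d\ge2$ and let $K$ be admissible. There is a real analytic, strictly increasing, sigmoidal function $\phi$ with the following property. For all $r>0$ and $1\le q\le p\le\infty$, if $s$ is large and $n\sim s^{d-1}K(s)$, then*

$$\operatorname{dist}(W_r^p,\Phi_{\phi,n},L^q(\mathbf S^d))\sim s^{-r}.$$

*In particular, for every $\alpha\in(d-1,d)$ and $\beta\in\mathbf R$ there is such a $\phi$ with*

$$\operatorname{dist}(W_r^p,\Phi_{\phi,n},L^q(\mathbf S^d))\sim n^{-r/\alpha}(\log n)^{\beta r}\qquad(n\to\infty).$$

**Proof.** Choose $X$ for which Theorem 4.1 holds, and put

$$\phi=\frac{F_X-F_X(-\infty)}{F_X(+\infty)-F_X(-\infty)}.$$

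Then $\Phi_{F_X,n-1}\subset\Phi_{\phi,n}\subset\Phi_{F_X,n+1}$.

Doubling $s$ multiplies $s^{d-1}K(s)$ by a factor between $2^{d-1}$ and $2^d$. Hence Theorems 3.1 and 4.1 apply at powers of two comparable to $s$. Hölder's inequality extends both bounds to all $q\le p$. For the last assertion, take $K(s)=s^{\alpha-d+1}(\log s)^{\alpha\beta}$. □

Theorem 5.1 covers the interior of the range of exponents. The endpoints follow by adapting the known arguments cited in Section 1. Say that $\phi$ has exponent $\kappa$ if $\operatorname{dist}(W_r^p,\Phi_{\phi,n},L^q)=n^{-\kappa+o(1)}$.

**Theorem 5.2.** *Let $d\ge2$, $r>0$ and $1\le q\le p\le\infty$. The exponents of real analytic, strictly increasing, sigmoidal functions form exactly the interval $[r/d,\,r/(d-1)]$. For every $\kappa\in(r/d,\,r/(d-1)]$, one of these functions has essential rate $n^{-\kappa}$.*

**Proof.** Let $\phi$ be continuous. Regard all the products $c_j\mu_{jk}(\phi)$ in (4.1) as linear parameters. This gives a $((d+1)n,\,n(s+1),\,s)$-family. By Lemma 2.3 it fails to fit some sign vector when $n\le cs^{d-1}$. By Lemma 2.2, the deviation is at least $cn^{-r/(d-1)}$.

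Let $\phi$ be smooth and not a polynomial. Then every univariate polynomial of degree $s$ is a uniform limit on $[-1,1]$ of networks with $s+1$ neurons (Pinkus, 1999, Section 3). By Lemma 2.1 and (2.1), the deviation is at most $Cn^{-r/d}$. So no exponent lies outside the interval.

For the function of Maiorov and Pinkus (1999), networks with three neurons are dense in $C[-1,1]$. Lemma 2.1 then gives the essential rate $n^{-r/(d-1)}$, as in Lin et al. (2011).

For $\phi=(1+u)/2$, Lemma 4.4(i) turns (4.1) into a $(Cn,1,Cs)$-family. Lemmas 2.2 and 2.3 give the lower bound $c(n\log n)^{-r/d}$, so this function has exponent $r/d$. Theorem 5.1 supplies all the remaining exponents. □

We close with three remarks.

First, the activations of Theorem 5.1 improve on $n^{-r/d}$ by a power of $n$, yet for them no fixed number of neurons is dense in $C[-1,1]$. Otherwise Lemma 2.1 would give the rate $n^{-r/(d-1)}$. Universality in the sense of Maiorov and Pinkus is therefore not necessary for such an improvement.

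Second, Theorem 5.1 of Lin et al. (2011) also lists square integrability of $\phi$. A sigmoidal function cannot belong to $L^2(\mathbf R)$, so that condition has to be read locally. In this sense our functions satisfy it.

Third, the result has limits. The activation depends on $d$ and $K$ and is obtained by a random choice. The networks in Theorem 3.1 have very large outer coefficients. Condition (1.2) excludes rates within a factor $n^{o(1)}$ of either endpoint. At the exponent $r/d$, the bounds proved here differ by a power of $\log n$.
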